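# Synchronization by static coupling in large networks of infinite-dimensional linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identical linear systems with finitely many inputs and outputs, coupled diffusively through constant complex matrix weights on a complete graph. Consider a discrete-time system with a power-compact transition operator whose transfer function has two algebraically independent entries. We prove that synchronizing weights exist for every sufficiently large network if and only if the system is stabilizable and detectable. No finite-dimensional system satisfies the hypothesis, and the equivalence is false in finite dimensions. In continuous time, the equivalence holds for sectorial generators with compact resolvent, provided that the transfer function is generically injective and the reciprocals of its nonzero poles are not absolutely summable. We give applications to parabolic and delay equations. The main step is to show that every compact piece of a non-algebraic entire curve in projective space is disjoint from some algebraic hypersurface.

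## 1. Introduction

A basic question about a collection of identical linear systems is whether they can be synchronized using only the differences of their outputs. In finite dimensions, stabilizability and detectability suffice if the systems carry dynamic controllers that communicate with each other [14, 20]. They do not suffice for static coupling. With scalar weights, the problem amounts to stabilizing one system by a complex multiple of a constant gain [12, 25]. Static output feedback stabilization is NP-hard [15], and the standard guarantee of generic solvability requires more gain entries than states [24].

For infinite-dimensional systems, synchronizing controllers have been constructed for particular equations (e.g. [6, 7, 19]). Xia and Scardovi [26] developed a general analysis. They showed that, for a class including parabolic and delay equations, synchronization under scalar weights is decided by the eigenvalues of the coupling matrix, and they left the design problem open. A constant gain has finitely many entries, whereas these systems have infinitely many modes, so one might expect static coupling to be even more limited than in finite dimensions. We show that it can be more powerful.

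We consider the networks

$$
x_j^+=Ax_j+Bu_j,\qquad y_j=Cx_j,\qquad u_j=\sum_{i=0}^{n}K_{ji}(y_i-y_j),\qquad j=0,\dots,n. \tag{1.1}
$$

Here $x^+$ is $x(t+1)$ or $\dot x(t)$, the operators $B$ and $C$ are bounded, and the weights $K_{ji}$ are constant matrices, as in [23]. Let $G(\lambda)=C(\lambda-A)^{-1}B$. We prove that stabilizability and detectability are necessary and sufficient for synchronizing weights to exist for all large $n$ in each of two cases:

- Time is discrete, a power of $A$ is compact, and two entries of $G$ are algebraically independent (Theorem 5.1).
- Time is continuous, $A$ is sectorial with compact resolvent, $G$ is generically injective, and its poles satisfy $\sum_j(1+|p_j|)^{-1}=\infty$ (Theorem 5.4).

For example, take a self-adjoint reaction-diffusion equation with simple eigenvalues. However many of its modes are unstable, one generic actuator and two generic sensors allow a large network to synchronize at any prescribed rate. This holds with sampled coupling in every space dimension, and with continuous coupling in dimension at least two. In dimension one, continuous coupling can fail for every network size.

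These are existence results. They give no bound on $n$ or on the weights, and every edge may be used. The weights are complex, as in [26]. For real systems they can be taken real when the number of systems is large and odd.

The proofs use the curve that $G$ traces in a Grassmannian [16]. A linearization of homogeneous polynomials [1] reduces the design problem to finding a hypersurface that misses the unstable part of an associated projective curve. The construction of hypersurfaces by $L^2$ estimates is well established [5, 8, 11]. The closest result is due to Demailly, Lempert and Shiffman [5], and implies that an embedded analytic disc can be *approximated* by discs that miss a hypersurface. That does not suffice here, because the plant cannot be perturbed and the stability margin may vanish in the limit. Theorem 4.7 shows that pieces of non-algebraic entire curves need no approximation. Its proof amounts to controlling their projective hulls, in the sense of Harvey and Lawson [13].

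Section 2 collects preliminaries. Section 3 reduces synchronization to the geometric problem, which is solved in Section 4. Section 5 proves the two synchronization criteria, and Section 6 applies them to delay and parabolic equations.

## 2. Notation and Preliminaries

Vector spaces are complex. We write $\mathbb C_{\ge0}$ and $\mathbb C_{<0}$ for the closed right and open left half-planes, and $\mathbb C^*=\mathbb C\setminus\{0\}$. A *form* is a homogeneous polynomial.

### 2.1. Systems and networks

Let $X$ be a Banach space, $U=\mathbb C^m$, $Y=\mathbb C^p$ and $V=U\oplus Y$. Let $B:U\to X$ and $C:X\to Y$ be bounded. We work in one of two settings, modelled on [26, Section 4]:

- **(D)** Time is discrete, $A$ is bounded, and some power of $A$ is compact.
- **(C)** Time is continuous, and $A$ is sectorial (it generates an analytic semigroup) with compact resolvent.

The variable $\lambda$ ranges over $\mathbb C^*$ in (D) and over $\mathbb C$ in (C). On this set, $\lambda-A$ is Fredholm of index zero and $G$ is meromorphic. We call $\lambda$ a *fixed mode* if one of the Hautus conditions

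$$
\operatorname{Im}(\lambda-A)+\operatorname{Im}B=X,\qquad \operatorname{Ker}(\lambda-A)\cap\operatorname{Ker}C=0
$$

fails. For $\alpha\ge0$, put $\Pi_\alpha=\{|\lambda|\ge e^{-\alpha}\}$ in (D) and $\Pi_\alpha=\{\operatorname{Re}\lambda\ge-\alpha\}$ in (C). The system is *stabilizable and detectable* if it has no fixed mode in $\Pi_0$.

**Definition 2.1.** The network (1.1) *synchronizes at rate $\alpha$* if $e^{\alpha t}(x_i(t)-x_j(t))\to0$ in $X$ for all $i,j$ and all initial states.

For $L\in\mathbb C^{nm\times np}$, set $A_L=I_n\otimes A+(I_n\otimes B)L(I_n\otimes C)$.

**Lemma 2.2.** *Weights for which (1.1) synchronizes at rate $\alpha$ exist if and only if some $A_L$ has no eigenvalue in $\Pi_\alpha$. A fixed mode is an eigenvalue of every $A_L$.*

*Proof.* For any weights, the errors $x_j-x_0$, $j\ge1$, are governed by some $A_L$. Every $L$ occurs: take $K_{0i}=0$, $K_{ji}=L_{ji}$ and $K_{j0}=-\sum_{i\ge1}L_{ji}$ for $i,j\ge1$. Since $\lambda-A_L$ is Fredholm of index zero, it fails to be invertible only at eigenvalues. The first claim follows from the spectral radius formula in (D), and from the equality of spectral and growth bounds for analytic semigroups in (C). At a fixed mode, $\lambda-A_L$ is not surjective or not injective. ∎

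**Remark 2.3.** If the system is real and $L$ works, so does $\bar L$. The real matrix $\begin{bmatrix}\operatorname{Re}L&-\operatorname{Im}L\\ \operatorname{Im}L&\operatorname{Re}L\end{bmatrix}$ gives an operator similar to $A_L\oplus A_{\bar L}$. Real weights therefore exist for $2n+1$ systems.

### 2.2. Plurisubharmonic functions

Normalize $dd^c$ so that $dd^c\log|z|$ is the unit mass at $0\in\mathbb C$. On $\mathbb P^N$ we use the Fubini–Study form $\omega=dd^c\log|x|$ and the metric
$$\delta(x,y)=\frac{|x\wedge y|}{|x||y|}\le1.$$
Forms of degree $k$ are the global sections of the line bundle $\mathcal O(k)$, with pointwise norm $\|F\|(x)=|F(x)|/|x|^k$.

A function $\psi$ is *$\omega$-psh* if $\psi+\log|x|$ is plurisubharmonic (psh) in homogeneous coordinates. This class is closed under finite maxima and convex combinations. It contains $\frac12\log(\delta(\cdot,y)^2+\epsilon^2)$ for all $y$ and all $\epsilon\ge0$.

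Fix a regularized maximum $\widetilde\max:\mathbb R^2\to\mathbb R$. It is smooth, convex, nondecreasing in each argument, and commutes with adding a constant to both arguments. It lies between $\max$ and $\max+1$, and equals $\max$ when the arguments differ by at least $1$. Consequently it preserves inequalities $\gamma+dd^cu\ge0$ and $\gamma+dd^cu>0$ for any fixed real $(1,1)$-form $\gamma$.

We use the following standard results.

- **(F1)** [3, Lemma 5]. If $\mathcal X$ is a proper closed analytic subset of a complex manifold, there is a function $\theta$ that is locally the sum of a psh and a smooth function, is smooth off $\mathcal X$, and equals $-\infty$ on $\mathcal X$.
- **(F2)** Hörmander's estimate [4, Chapter 5], applied to $\mathcal O(k+N+1)$. Let $\psi$ be continuous and $\omega$-psh, and let $f$ be a smooth $\bar\partial$-closed $(0,1)$-form on $\mathbb P^N$ with values in $\mathcal O(k)$, $k\geq 0$. Then $\bar\partial u=f$ has a solution with $\int\|u\|^2e^{-2k\psi}\le c_N\int\|f\|^2e^{-2k\psi}$.
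- **(F3)** [10, 22]. An analytic curve with no compact irreducible component is Stein, and its holomorphic line bundles are trivial. A closed Stein subvariety of a complex manifold has a Stein neighbourhood. Holomorphic sections of an ambient line bundle extend from the subvariety to this neighbourhood.
- **(F4)** [10, 18]. A complex manifold with a continuous strictly psh exhaustion is Stein. On a Stein manifold, topologically trivial holomorphic line bundles are holomorphically trivial.

## 3. Synchronization and algebraic hypersurfaces

This section converts the search for $L$ into a geometric problem. The graph of a meromorphic $p\times m$ matrix function extends holomorphically across its poles, as a map $S$ into the Grassmannian of $m$-dimensional subspaces of $V$. We call $S$ its *graph curve*.

**Lemma 3.1.** *Let $S$ be the graph curve of $G$, and suppose that $\lambda$ is not a fixed mode. Then $\lambda$ is an eigenvalue of $A_L$ if and only if $S(\lambda)^n$ contains a nonzero $(u,y)$ with $u=Ly$.*

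*Proof.* The operator $(x,u)\mapsto(\lambda-A)x-Bu$ is surjective and has index $m$. Its kernel is therefore $m$-dimensional and varies holomorphically near $\lambda$. The map $(x,u)\mapsto(u,Cx)$ is injective on this kernel. Off the spectrum of $A$ its image is the graph of $G$, so by continuity its image is $S(\lambda)$. Eigenvectors of $A_L$ correspond to nonzero $n$-tuples in the kernel that satisfy $u=L(I_n\otimes C)x$. ∎

We next wire $r$ systems into a unit with a single free input.

**Lemma 3.2.** *Let $H$ be a meromorphic $p\times m$ matrix function on $\mathbb C$ with graph curve $S$, and let $r\ge m$. There is a linear map $\Lambda:V^r\to\mathbb C^{rm-1}$ with the following properties.*

*(a) $\Lambda$ is surjective on $U^r$ and on every $S(z)^r$. Hence $o=\operatorname{Ker}\Lambda\cap U^r$ is a point of $\mathbb P(V^r)$, and $\varphi(z)=\operatorname{Ker}\Lambda\cap S(z)^r$ defines a holomorphic map $\varphi:\mathbb C\to\mathbb P(V^r)$.*

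*(b) For $w\in V^r$, let $\mathsf U(w)$ and $\mathsf Y(w)$ be the matrices whose columns are the input and output parts of the first $m$ components of $w$. Then $\det\mathsf U(\varphi)\not\equiv0$ and $H=\mathsf Y(\varphi)\mathsf U(\varphi)^{-1}$.*

*Proof.* The case $rm=1$ is trivial. Otherwise, rank-deficient $(rm-1)\times rm$ matrices have codimension two. The pairs $(z,\Lambda)$ for which $\Lambda$ is not surjective on $S(z)^r$ thus form an analytic set of codimension two. Its projection to the space of maps $\Lambda$ has measure zero, so (a) holds for almost every $\Lambda$.

Fix a point $z_0$ that is not a pole. Every line in $S(z_0)^r\cong U^r$ is the kernel of some $\Lambda$ on this space, so $\det\mathsf U(\varphi(z_0))\ne0$ for almost every $\Lambda$. The components of $\varphi(z)$ lie in $S(z)$, which gives $\mathsf Y(\varphi)=H\mathsf U(\varphi)$. ∎

The next lemma is the classical generalized Clifford construction [1].

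**Lemma 3.3.** *For every form $F$ of degree $k\ge2$ there is a square matrix $M(w)$, linear in $w$ and of size a power of $k$, such that $M(w)^k=F(w)I$.*

*Proof.* Every form of degree $k$ is a sum of $k$th powers of linear forms. Let $P$ be the cyclic shift on $\mathbb C^k$, and let $Q$ be the diagonal matrix of $k$th roots of unity, ordered so that $QP=e^{2\pi i/k}PQ$. For matrices with this commutation relation, the $k$th power of the sum is the sum of the $k$th powers, because the intermediate Gaussian binomial coefficients vanish. Thus $M^k=F_0I$ implies
$$(M\otimes Q+fI\otimes P)^k=(F_0+f^k)I$$
for every linear form $f$. The claim follows by induction. ∎

Call a compact set $\Gamma\subset\mathbb P^N$ *avoidable* if, for every sufficiently large $k$, some form of degree $k$ has no zero on $\Gamma$.

**Proposition 3.4.** *In the setting of Lemma 3.2, let $E\subset\mathbb C$. Suppose that $\varphi(E)\cup\{o\}$ is avoidable for $r=m$ and for $r=m+1$. Then, for every sufficiently large $n$, there is $L\in\mathbb C^{nm\times np}$ such that $u=Ly$ has no nonzero solution in $S(z)^n$ for any $z\in E$.*

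*Proof.* Take $F$ of degree $k$ with no zero on $\varphi(E)\cup\{o\}$. Let $M$ be given by Lemma 3.3, let $q$ be its size, and put $n=rq$. Define $\Xi:(V^r)^q\to\mathbb C^{nm}$ by

$$
\Xi(w_1,\dots,w_q)=\Big(\Lambda w_1,\dots,\Lambda w_q,\ \sum_{j=1}^qM(w_j)\mathbf e_j\Big),
$$

where $\mathbf e_j$ are the standard basis vectors of $\mathbb C^q$. Suppose that $\Xi$ annihilates an element of $S(z)^n$ with $z\in E$. Then $w_j=\xi_jw$, where $w$ spans $\varphi(z)$, and $M(w)\xi=0$. Since $F(w)\ne0$, we obtain $\xi=0$.

The same argument at $o$ shows that $\Xi$ is injective on $U^n$. Hence $\Xi(u,y)=\Xi_1u-\Xi_2y$ with $\Xi_1$ invertible, and $L=\Xi_1^{-1}\Xi_2$ has the required property.

Block diagonal sums show that the set of admissible $n$ is closed under addition. It contains numbers $mk_1^{j_1}$ and $(m+1)k_2^{j_2}$ with $k_1,k_2$ distinct large primes. These numbers are coprime, so the set contains all large integers. ∎

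## 4. Hypersurfaces avoiding an entire curve

We begin with a sufficient condition for avoidability, whose proof follows the method of [5, 8, 11].

**Definition 4.1.** Let $\Gamma\subset\mathbb P^N$ be compact. A point $x$ is *separated* from $\Gamma$ if $\psi(x)-\max_\Gamma\psi$ is unbounded above as $\psi$ ranges over continuous $\omega$-psh functions. The set $\Gamma$ *has barriers* if there are arbitrarily small $\tau>0$ with the following property: for every $c$, some continuous $\omega$-psh function is at most $0$ on $\Gamma$ and exceeds $c$ on $\{\delta(\cdot,\Gamma)=\tau\}$.

**Lemma 4.2.** *If $\Gamma$ has barriers and $\mathcal O(1)$ has a nowhere zero holomorphic section $\sigma$ near $\Gamma$, then $\Gamma$ is avoidable.*

*Proof.* Choose $\tau$ as in Definition 4.1 such that $e^{-c}\le\|\sigma\|\le e^{c}$ on $\mathcal N=\{\delta(\cdot,\Gamma)<\tau\}$ for some $c>0$. Choose $\psi\le0$ on $\Gamma$ with $\psi>2c+2$ on $\partial\mathcal N$. Let $\chi\in C_c^\infty(\mathcal N)$ equal $1$ near the compact set $\overline{\mathcal N}\cap\{\psi\le2c+2\}$.

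By (F2), the equation $\bar\partial u_k=\sigma^k\bar\partial\chi$ has a solution with
$$\int\|u_k\|^2e^{-2k\psi}=O(e^{-2k(c+2)}).$$
On the neighbourhood $\mathcal N\cap\{\psi<1\}$ of $\Gamma$, the function $u_k/\sigma^k$ is holomorphic and has $L^2$ norm $O(e^{-k})$. It therefore tends to zero uniformly on $\Gamma$. For large $k$, the global holomorphic section $\chi\sigma^k-u_k$ has no zero on $\Gamma$. ∎

The main work is to construct barriers. Let $\mathcal R$ be $\mathbb C$ or $\mathbb C^*$. A holomorphic map $\iota:\mathcal R\to\mathbb P^N$ is *generically injective* if $\iota(s)=\iota(s')$ for only countably many pairs $s\ne s'$. We use the same term for meromorphic matrix functions.

**Lemma 4.3.** *Let $\varphi:\mathbb C\to\mathbb P^N$ be holomorphic, with image contained in no algebraic curve. Then $\varphi=\iota\circ g$, where $g:\mathbb C\to\mathcal R$ is holomorphic, $\mathcal R\in\{\mathbb C,\mathbb C^*\}$, $\iota$ is generically injective, and $\iota^*\omega$ has infinite mass at each end of $\mathcal R$.*

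*Proof.* Let $g(z)$ be the irreducible curve germ at $\varphi(z)$ obtained as the image of a small disc about $z$. Local normalizations make the set $\mathcal R$ of these germs a connected Riemann surface, on which $g$ and the base-point map $\iota$ are holomorphic. Distinct irreducible germs meet only at isolated points, so $\mathcal R$ is Hausdorff and $\iota$ is generically injective.

Since $g$ is nonconstant, uniformization shows that $\mathcal R$ is compact, $\mathbb C$ or $\mathbb C^*$. At a puncture of finite area, $\iota$ extends holomorphically [17, Theorem 4.1.2], and we add that puncture to $\mathcal R$. The resulting surface is not compact, since otherwise Chow's theorem would make its image algebraic. ∎

Until Theorem 4.7, fix any generically injective $\iota:\mathcal R\to\mathbb P^N$. The analytic set $\{\iota(s)=\iota(s')\}\subset\mathcal R^2$ consists of the diagonal and a closed discrete set. Let $Z\subset\mathbb P^N$ be the countable set of critical values of $\iota$ and points with several preimages.

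The next lemma extends a function from a piece of the curve to all of $\mathbb P^N$. It adapts the gluing technique of [3] to a curve with boundary.

**Lemma 4.4.** *Let $\psi_0$ be smooth on $\mathbb P^N$ with $\omega+dd^c\psi_0>0$. Let $v\le0$ be smooth and compactly supported on $\mathcal R$, with*

$$
\iota^*(\omega+dd^c\psi_0)+dd^cv\ge\tfrac14\iota^*\omega. \tag{4.1}
$$

*For every $x_0\notin Z$ there is a continuous $\omega$-psh function $\psi$ such that $\psi\circ\iota\le\psi_0\circ\iota+v+1$ on $\mathcal R$, and*

$$
\psi(x_0)\ge\begin{cases}\psi_0(x_0)+v(s_0)&\text{if }x_0=\iota(s_0),\\ \psi_0(x_0)&\text{if }x_0\notin\iota(\mathcal R).\end{cases}
$$

*Proof.* Choose a disc or annulus $D\Subset\mathcal R$ with $\iota(\partial D)\cap Z=\emptyset$ that contains $\operatorname{supp}v$, and contains $s_0$ in the first case. Put $O=\mathbb P^N\setminus\iota(\partial D)$. The map $\iota:D\to O$ is proper, so $\mathcal X=\iota(D)$ is a closed analytic curve in $O$. Outside a finite set $\Sigma\subset D$ of critical and multiple points, $\iota|_D$ is an embedding.

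*Step 1: the singular points.* For $a\in\Sigma$, choose cutoffs $\chi_a\geq 0$ equal to $1$ near $a$, supported in small disjoint discs in $D$ that avoid $s_0$. Put

$$
u=\widetilde\max\Big(\psi_0\circ\iota+v+\epsilon\sum_{a\in\Sigma}\chi_a\log|s-a|,\ -R\Big),\qquad -R<\inf(\psi_0\circ\iota+v)-2.
$$

The form $\iota^*\omega$ is positive on the supports of $d\chi_a$. By (4.1), $\iota^*\omega+dd^cu>0$ on $D\setminus\Sigma$ when $\epsilon$ is small. Moreover, $u\le\psi_0\circ\iota+v$, with equality outside the discs, and $u=-R$ near $\Sigma$. Thus $u$ descends to $\mathcal X$. It has a smooth extension $\tilde u$ to $\mathbb P^N$ that is constant near $\iota(\Sigma)$ and equals $\psi_0$ outside a compact subset of $O$.

*Step 2: the normal directions.* The points of $\mathcal X$ at which $\omega+dd^c\tilde u$ is not positive definite form a compact subset of $\mathcal X\setminus\iota(\Sigma)$. Cover it by finitely many charts in which $\mathcal X$ is the zero set of a holomorphic submersion $f_j$. Let $q=\sum_j\chi_j|f_j|^2$, where the $\chi_j\ge0$ are cutoffs in these charts whose sum is positive on the compact set.

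At points of $\mathcal X$ we have $dd^cq=\sum_j\chi_j\,dd^c|f_j|^2\ge0$. On the compact set, the kernel of this form is the tangent line of $\mathcal X$, where $\omega+dd^c\tilde u$ is positive. Hence, for a large constant $c$, the function $\psi_1=\tilde u+cq$ satisfies $\omega+dd^c\psi_1>0$ along $\mathcal X$. It equals $u$ on $\mathcal X$, and equals $\psi_0$ outside a compact set $E_1\subset O$.

*Step 3: gluing.* Take $\beta\in C_c^\infty(O,[0,1])$ with $\beta=1$ on $E_1$, and $\eta\in(0,1)$ such that $\omega+dd^c(\psi_0+\eta\beta)>0$. Since $u\le\psi_0$ on $\mathcal X$, there is an open set $W$ with $\mathcal X\subset W\subset O$ on which $\psi_1$ is $\omega$-psh and $\psi_1\le\psi_0+\eta\beta$. If $x_0\notin\mathcal X$, remove $x_0$ from $W$.

Take $\chi\in C_c^\infty(W,[0,1])$ equal to $1$ near $\mathcal X\cap\operatorname{supp}\beta$. Take $\theta$ from (F1), normalized so that $\theta\le0$ on $\operatorname{supp}\chi$. Near $\operatorname{supp}\beta$, the function $\chi\theta$ equals $\theta$ close to $\mathcal X$ and is smooth elsewhere. For small $\eta'>0$, the function

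$$
\psi_2=\psi_0+\eta\beta+\eta'\chi\theta
$$

is therefore $\omega$-psh on a neighbourhood $O'$ of $\operatorname{supp}\beta$, and equals $-\infty$ on $\mathcal X\cap O'$. Define

$$
\psi=\begin{cases}\max(\psi_1,\psi_2)&\text{on }O'\cap W,\\ \psi_2&\text{on }O'\setminus\operatorname{supp}\chi,\\ \psi_0&\text{on }\mathbb P^N\setminus\operatorname{supp}\beta.\end{cases}
$$

These open sets cover $\mathbb P^N$, and the definitions agree on their overlaps. Indeed, $\psi_2=\psi_0+\eta\beta$ off $\operatorname{supp}\chi$, which dominates $\psi_1$ in $W$, while $\psi_1=\psi_0\ge\psi_2$ off $\operatorname{supp}\beta$. Thus $\psi$ is continuous and $\omega$-psh. It equals $u$ on $\mathcal X$, is at most $\psi_0+1$ everywhere, and is at least $\psi_0$ outside $W$. The stated inequalities follow. ∎

To use the lemma, we need a function $v$ that is very negative on a given compact set and vanishes far away. It must flatten out on a distant annulus, and the curvature this requires will be supplied by the potential of the annulus itself.

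Fix a smooth subharmonic function $\ell\ge0$ on $\mathcal R$ equal to $|\log|s||$ outside a compact set. For each large integer $T$, choose a smooth concave function $\kappa_T$ such that $\kappa_T(t)=t$ for $t\le T$ and $\kappa_T$ is constant on $[T+1,\infty)$. We also require that $\operatorname{supp}\kappa_T''$ contain no value of $\ell$ at a critical point of $\iota$. Define

$$
\nu_T=-\mathbf 1_{\{\ell\ge T\}}\,dd^c(\kappa_T\circ\ell),\qquad m_T(x)=-\int\log\delta(x,\iota(\zeta))\,d\nu_T(\zeta).
$$

The measure $\nu_T$ is smooth, nonnegative and compactly supported, with mass one at each end of $\mathcal R$. Call $x$ *ordinary* if $x\notin Z$ and $\liminf_Tm_T(x)<\infty$.

**Lemma 4.5.** *If every ordinary point outside a compact set $\Gamma$ is separated from $\Gamma$, then $\Gamma$ has barriers.*

*Proof.* If $\delta(x,\Gamma)=\tau$, the triangle inequality gives

$$
m_T(x)\le\tilde m_T(\tau):=-\int\log\big|\tau-\delta(\iota(\zeta),\Gamma)\big|\,d\nu_T(\zeta).
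$$

On $[0,1]$ the functions $\tilde m_T$ are nonnegative and have integral at most $4$. By Fatou's lemma and the countability of $Z$, the level set $\{\delta(\cdot,\Gamma)=\tau\}$ consists of ordinary points for almost every $\tau$. It is compact, so the maximum of finitely many separating functions gives the required function. ∎

**Proposition 4.6.** *For every ordinary point $x_0$ there is a constant $c_0$ with the following property. Let $w$ be bounded and smooth on $\mathcal R$, with $dd^cw\ge-\frac14\iota^*\omega$. Then there is a continuous $\omega$-psh function $\psi$ with*

$$
\psi\circ\iota\le\max(w,\ell/8)+c_0\quad\text{on }\mathcal R. \tag{4.2}
$$

*If $x_0=\iota(s_0)$, it can be chosen with $\psi(x_0)\ge w(s_0)$. If $x_0\notin\iota(\mathcal R)$, it can be chosen with $\psi(x_0)$ arbitrarily large.*

*Proof.* There is $c_1$ such that $m_T(x_0)\le8c_1$ for arbitrarily large $T$. Take such a $T$ with $(T-1)/8>\sup w+2$, and set

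$$
v=\widetilde\max\big(w,\tfrac18\kappa_T\circ\ell\big)-\tfrac18\kappa_T(\infty),\qquad
\psi_0(x)=\frac1{16}\int\log\big(\delta(x,\iota(\zeta))^2+\epsilon^2\big)\,d\nu_T(\zeta),
$$

where $0<\epsilon\le1$. The function $v$ is smooth, nonpositive and compactly supported, and

$$
dd^cv\ge-\tfrac14\iota^*\omega-\tfrac18\nu_T. \tag{4.3}
$$

Also, $\psi_0\le1$, $\psi_0(x_0)\ge-c_1$ and $\frac14\omega+dd^c\psi_0\ge0$. We claim that, for small $\epsilon$,

$$
\iota^*(\tfrac14\omega+dd^c\psi_0)\ge\tfrac18\nu_T-\tfrac14\iota^*\omega. \tag{4.4}
$$

Only points of $\operatorname{supp}\nu_T$ need to be considered. Let $\hat\iota$ be a holomorphic lift of $\iota$ to $\mathbb C^{N+1}\setminus\{0\}$. Let $k_\epsilon(s,\zeta)\ge0$ be the Lebesgue density, in the variable $s$, of

$$
dd^c_s\,\tfrac12\log\left(\frac{|\hat\iota(s)\wedge\hat\iota(\zeta)|^2}{|\hat\iota(\zeta)|^2}+\epsilon^2|\hat\iota(s)|^2\right).
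$$

The left side of (4.4) has density at least $\frac18\int k_\epsilon(s,\zeta)\,d\nu_T(\zeta)$. The function $\gamma=|\hat\iota'\wedge\hat\iota|/|\hat\iota|^2$ is positive on $\operatorname{supp}\nu_T$. Taylor expansion gives

$$
\epsilon^2k_\epsilon(s,s-\epsilon t)\longrightarrow\frac{\gamma(s)^2}{\pi(1+\gamma(s)^2|t|^2)^2},
$$

uniformly for $s\in\operatorname{supp}\nu_T$ and bounded $t$. The limit has integral one over $t\in\mathbb C$. Since $k_\epsilon\ge0$, the integral $\int k_\epsilon(s,\zeta)\,d\nu_T(\zeta)$ is at least the density of $\nu_T$ at $s$, up to an error tending uniformly to zero. As $\iota^*\omega>0$ on $\operatorname{supp}\nu_T$, this proves (4.4).

Inequalities (4.3) and (4.4) imply (4.1). Apply Lemma 4.4 and add $\frac18\kappa_T(\infty)+c_1$ to the resulting function. Since $\kappa_T(t)\le t$, we obtain (4.2) with $c_0=c_1+3$. The value at $x_0$ is at least $w(s_0)$ in the first case, and at least $T/8$ in the second. ∎

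**Theorem 4.7.** *Let $\varphi:\mathbb C\to\mathbb P^N$ be holomorphic, with image contained in no algebraic curve. Then $\varphi(E)$ is avoidable for every compact $E\subset\mathbb C$.*

*Proof.* Write $\varphi=\iota\circ g$ as in Lemma 4.3. Enclose $g(E)$ in $E'=\{|s|\le R\}$ if $\mathcal R=\mathbb C$, and in $E'=\{1/R\le|s|\le R\}$ if $\mathcal R=\mathbb C^*$. We show that $\Gamma=\iota(E')$ is avoidable.

As in the proof of Lemma 4.4, $\Gamma$ lies in an irreducible noncompact curve $\mathcal X$ that is closed in an open subset of $\mathbb P^N$. By (F3), $\mathcal O(1)$ has a nowhere zero holomorphic section near $\Gamma$. By Lemmas 4.2 and 4.5, it remains to separate each ordinary point $x_0\notin\Gamma$ from $\Gamma$. If $x_0\notin\iota(\mathcal R)$, Proposition 4.6 with $w=0$ does this.

Suppose that $x_0=\iota(s_0)$. After an inversion of $\mathbb C^*$ if necessary, $|s_0|>R$. Choose a smooth radial subharmonic function $w_0$ that vanishes for $|s|\le R$, is positive at $s_0$, and equals $\log|s|$ plus a constant for large $|s|$.

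Let $c>0$. The end at infinity has infinite area, so there is a smooth compactly supported measure $0\le\mu\le\frac14\iota^*\omega$ of mass $c$, with support as far out as we wish. Put

$$
w(s)=c\,w_0(s)-\int\log|1-s/\zeta|\,d\mu(\zeta).
$$

The logarithmic terms cancel at infinity, so $w$ is bounded, and $dd^cw\ge-\frac14\iota^*\omega$. Place the support of $\mu$ so far out that the integral has modulus at most $1$ for $|s|\le|s_0|$. Then $w\le1$ on $E'$ and $w(s_0)\ge c\,w_0(s_0)-1$. The constant in (4.2) does not depend on $w$, so letting $c\to\infty$ separates $x_0$ from $\Gamma$. ∎

## 5. Synchronization criteria

### 5.1. Discrete-time systems

Two meromorphic functions are *algebraically independent* if they satisfy no nontrivial polynomial equation with constant coefficients.

**Theorem 5.1 (Discrete-time criterion).** *In setting (D), suppose that two entries of $G$ are algebraically independent. For every $\alpha\ge0$, the following are equivalent.*

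*(a) The system has no fixed mode in $\Pi_\alpha$.*

*(b) For some $n\ge1$, there are weights for which (1.1) synchronizes at rate $\alpha$.*

*(c) For every sufficiently large $n$, there are weights for which (1.1) synchronizes at rate $\alpha$.*

*Proof.* Clearly (c) implies (b), and (b) implies (a) by Lemma 2.2. Assume (a). The function $H(z)=G(1/z)=zC(1-zA)^{-1}B$ is meromorphic on $\mathbb C$, with $H(0)=0$. For $r\in\{m,m+1\}$, let $\varphi$ be given by Lemma 3.2. Then $\varphi(0)=o$.

If the image of $\varphi$ lay in an algebraic curve, the ratios of its coordinates would generate a field of transcendence degree at most one. By Lemma 3.2(b) this field contains the entries of $H$, contrary to the hypothesis. Theorem 4.7 therefore applies to $E=\{|z|\le e^\alpha\}$. By Proposition 3.4 and Lemma 3.1, for every large $n$ some $A_L$ has no eigenvalue in $\Pi_\alpha$. Lemma 2.2 gives (c). ∎

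**Remark 5.2.** The independence hypothesis cannot be omitted. If $\dim X<\infty$ and $CB=0$, then $\operatorname{tr}A_L=n\operatorname{tr}A$. If also $|\operatorname{tr}A|\ge\dim X$, no network synchronizes, even when the system is controllable and observable. If $m=p=1$, triangularizing $L$ shows that a network can synchronize only if $A+\lambda BC$ is stable for some $\lambda\in\mathbb C$, as in [12, 25, 26].

### 5.2. Continuous-time systems

In continuous time the unstable region reaches the singularity of $G$ at infinity, so Theorem 4.7 does not apply directly. Write
$$\mathfrak g(s,\zeta)=\log\left|\frac{s+\bar\zeta}{s-\zeta}\right|,$$
which is the Green function of $\mathbb C_{<0}$ when $s,\zeta\in\mathbb C_{<0}$.

**Proposition 5.3.** *Let $\varphi:\mathbb C\to\mathbb P^N$ be generically injective, and let $o\in\mathbb P^N$. Suppose that $(1+|s|)\,\delta(\varphi(s),o)$ is bounded on $\mathbb C_{\ge0}$, and that*

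$$
\int_{\mathbb C_{<0}}\mathfrak g(s,\cdot)\,\varphi^*\omega=\infty\quad\text{for every }s\in\mathbb C_{<0}. \tag{5.1}
$$

*Then $\Gamma=\varphi(\mathbb C_{\ge0})\cup\{o\}$ is avoidable.*

*Proof. Step 1: barriers.* Take $\iota=\varphi$, and let $x_0\notin\Gamma$ be ordinary. If $x_0$ is off the curve, take $w=0$. If $x_0=\varphi(s_0)$, then $s_0\in\mathbb C_{<0}$. In that case take $w=\int\mathfrak g(\cdot,\zeta)\,d\mu(\zeta)$, where $0\le\mu\le\frac14\varphi^*\omega$ is smooth and compactly supported in $\mathbb C_{<0}$. This function is smooth and bounded on $\mathbb C$, nonpositive on $\mathbb C_{\ge0}$, and satisfies $dd^cw\ge-\mu$. By (5.1), $w(s_0)$ can be arbitrarily large.

In both cases, Proposition 4.6 gives $\psi$ with $\psi\circ\varphi\le\ell/8+c_0$ on $\mathbb C_{\ge0}$ and with $\psi(x_0)$ arbitrarily large. The continuous $\omega$-psh functions

$$
\max\big(0,\ \tfrac78\psi+\tfrac18\log\delta(\cdot,o)\big)
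$$

are uniformly bounded on $\Gamma$ and arbitrarily large at $x_0$. By Lemma 4.5, $\Gamma$ has barriers.

*Step 2: a strictly psh function near $\Gamma$.* We use a standard duality argument (cf. [21]). Suppose that no smooth $f$ has $dd^cf>0$ on $\Gamma$. By the Hahn–Banach theorem, there is a nonzero positive current $\Theta$ of bidimension $(1,1)$, supported on $\Gamma$, that annihilates every $dd^cf$. In coordinates, $\Theta$ is a positive semidefinite matrix of measures.

Let $\Sigma$ be the set of $s\in\mathbb C_{\ge0}$ that are critical, are mapped to $o$, or share their image with another point of $\mathbb C_{\ge0}$. It is countable and closed, and it can accumulate only at preimages of $o$. Near the image of a point of $\mathbb C_{\ge0}\setminus\Sigma$, choose coordinates $(s,z')$ in which $\varphi(s)=(s,0)$ and $\Gamma\subset\{z'=0\}$.

Testing against $\chi|z'|^2$, with $\chi$ a cutoff, shows that only the $s\bar s$ entry of $\Theta$ can be nonzero there. Testing against functions that depend only on $s$ near $\{z'=0\}$ shows that this entry is harmonic. These entries form a harmonic function on the connected set $\mathbb C\setminus\Sigma$. It vanishes on $\mathbb C_{<0}$, and hence everywhere.

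The support of $\Theta$ is thus compact and countable, so it has an isolated point. Testing against $\chi|z|^2$ in coordinates centred at that point gives a contradiction.

*Step 3: a continuous section.* Extend $\varphi$ to the closed disc $\Delta=\mathbb C_{\ge0}\cup\{\infty\}$ by $\varphi(\infty)=o$. Choose a linear form $\sigma_0$ with $\sigma_0(o)\ne0$, and $R$ such that $\sigma_0\circ\varphi$ has no zero on $\Delta\cap\{|s|\ge R\}$. The disc retracts onto this set, so $\varphi^*\mathcal O(1)$ has a nowhere zero continuous section on $\Delta$ that equals $\sigma_0\circ\varphi$ there.

Such a section can be given any nonvanishing germ at a point by changing it in a small neighbourhood. Do this at the finitely many other preimages of $o$, so that the section equals $\sigma_0\circ\varphi$ over a whole neighbourhood of $o$. Only finitely many points of $\Sigma$ lie over the complement of this neighbourhood, and they are isolated in $\Sigma$. Adjust the section at these points so that its values agree whenever their images agree. It then descends to a nowhere zero continuous section on $\Gamma$, which extends to a neighbourhood of $\Gamma$.

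*Step 4: a holomorphic section.* Choose $\tau$ as in Definition 4.1, so small that on the closure of $\mathcal N=\{\delta(\cdot,\Gamma)<\tau\}$ the bundle $\mathcal O(1)$ is topologically trivial and some smooth $f$ satisfies $dd^cf\ge2\omega$. By Step 1, there is a continuous $\omega$-psh $\psi$ with $\psi+f<0$ on $\Gamma$ and $\psi+f>0$ on $\partial\mathcal N$. The neighbourhood $\mathcal N\cap\{\psi+f<0\}$ of $\Gamma$ has the strictly psh exhaustion $-1/(\psi+f)$. By (F4), $\mathcal O(1)$ is holomorphically trivial on it, and Lemma 4.2 completes the proof. ∎

**Theorem 5.4 (Continuous-time criterion).** *In setting (C), suppose that $G$ is generically injective and that its distinct poles $p_j$ satisfy $\sum_j(1+|p_j|)^{-1}=\infty$. Then statements (a), (b) and (c) of Theorem 5.1 are equivalent for every $\alpha\ge0$.*

*Proof.* Only the implication from (a) to (c) needs proof. Replacing $A$ by $A+\alpha$, we may assume $\alpha=0$. Apply Lemma 3.2 to $H=G$ with $r\in\{m,m+1\}$. By part (b) of that lemma, $\varphi$ is generically injective. When $G(s)$ is small, $\varphi(s)$ is a holomorphic function of $G(s)$ that takes the value $o$ at $0$. Sectoriality gives $G(s)=O(1/|s|)$ at infinity in $\mathbb C_{\ge0}$, so the decay hypothesis of Proposition 5.3 holds.

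Suppose that (5.1) fails at some point. The Green potential $\mathcal G\ge0$ of $\varphi^*\omega$ on $\mathbb C_{<0}$ is then superharmonic, with $dd^c\mathcal G=-\varphi^*\omega$. The form $P=\det\mathsf U$ has degree $m$. By Lemma 3.2(b), $P\circ\varphi$ vanishes at every pole of $G$ but not identically. Hence
$$\log\|P\|\circ\varphi-m\mathcal G$$
is subharmonic and bounded above on $\mathbb C_{<0}$, with at least a unit Riesz mass at each pole there. The Riesz decomposition gives the Blaschke condition $\sum_j|\operatorname{Re}p_j|/(1+|p_j|^2)<\infty$. By sectoriality, $|\operatorname{Re}p_j|$ is comparable to $|p_j|$ for all but finitely many $j$, which contradicts the hypothesis.

Thus Proposition 5.3 applies. Proposition 3.4 with $E=\mathbb C_{\ge0}$, together with Lemmas 3.1 and 2.2, gives (c). ∎

## 6. Delay and parabolic equations

The hypotheses of both criteria can often be read from the poles. A *limit direction* of $G$ is a limit in $\mathbb P(\mathbb C^{p\times m})$ of classes $[G(\lambda_j)]$ with $|G(\lambda_j)|\to\infty$. The *direction of a pole* is the class of its leading Laurent coefficient. It is a limit direction.

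**Lemma 6.1.** *(a) If $G$ has infinitely many limit directions, then two of its entries are algebraically independent.*

*(b) If $G$ is meromorphic on $\mathbb C$ with infinitely many poles, no two of which have the same direction, then $G$ is generically injective.*

*Proof.* (a) Otherwise the entries generate a field of transcendence degree at most one, and the points $(1:G(\lambda))\in\mathbb P^{mp}$ lie in an irreducible algebraic curve. This curve meets the hyperplane at infinity in a finite set, which contains all limit directions.

(b) By (a) and Lemma 4.3, $(1:G)=\iota\circ g$ with $g$ entire and $\iota$ generically injective. For every pole $p_j$, the value $g(p_j)$ is taken only at $p_j$. By Picard's theorem, $g$ is a polynomial. A polynomial that takes infinitely many values at only one point has degree one. ∎

### 6.1. Sampled coupling and delay equations

Let $A$ generate a strongly continuous semigroup that is compact for large times, and let $B$ and $C$ be bounded. Under *sampled coupling* with period $h>0$, the inputs in (1.1) are computed at the times $0,h,2h,\dots$ and held constant in between. Call $h$ *nonresonant* if no two distinct points of $\operatorname{Spec}(A)\cup\{0\}$ differ by an integer multiple of $2\pi i/h$. This excludes only countably many periods.

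**Corollary 6.2.** *Suppose that the poles of $G$ have infinitely many directions and that $h$ is nonresonant. Let $\alpha\geq 0$. Sampled coupling can synchronize every sufficiently large network at rate $\alpha$ if and only if there is no fixed mode with $\operatorname{Re}\lambda\ge-\alpha$.*

*Proof.* At the sampling times, the system is $(e^{Ah},\int_0^he^{At}B\,dt,C)$, which is in setting (D). For every real $c$, the semigroup splits into a finite-dimensional part and a part with growth bound below $c$ [9, Section V.3]. By nonresonance, $\lambda\mapsto e^{\lambda h}$ is therefore a bijection from $\operatorname{Spec}(A)$ onto the nonzero spectrum of $e^{Ah}$, and it preserves spectral projections.

On the spectral subspace of $\lambda$, write $A=\lambda+J$ with $J$ nilpotent. There, $e^{Ah}-e^{\lambda h}$ is $J$ times an invertible polynomial in $J$, and $\int_0^he^{At}dt$ is an invertible polynomial in $J$. The bijection thus preserves fixed modes, poles of the transfer function, and their directions.

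Now apply Lemma 6.1(a) and Theorem 5.1 with rate $\alpha h$. Between sampling times, the errors are bounded by a constant times their norm at the preceding sample. ∎

**Example 6.3.** Consider $\ddot x(t)=ax(t-1)+u(t)$ with $a\ne0$ and output $y=(x,\dot x)$. On the usual state space, the semigroup is eventually compact and $B$, $C$ are bounded [2, Section 2.4]. The Hautus conditions hold at every $\lambda$, and
$$G(\lambda)=\frac{(1,\lambda)^T}{\lambda^2-ae^{-\lambda}}.$$
There are infinitely many poles $p_j$, with distinct directions $(1:p_j)$. For every nonresonant period and every rate, all sufficiently large networks can be synchronized by sampled coupling.

### 6.2. Second-order parabolic equations

Let $\Omega\subset\mathbb R^d$ be a bounded smooth domain. Let $A$ be a self-adjoint second-order uniformly elliptic operator on $L^2(\Omega)$, bounded above, with smooth coefficients and Dirichlet or Neumann boundary conditions. Assume that its eigenvalues $p_j$ are simple, with orthonormal eigenfunctions $e_j$. Consider

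$$
\partial_tx=Ax+bu,\qquad y=Cx=(\langle x,c_1\rangle,\langle x,c_2\rangle),
$$

where $b,c_1,c_2\in L^2(\Omega)$ satisfy

$$
\langle b,e_j\rangle\ne0\ \text{ for all }j,\qquad \det(Ce_i,Ce_j)\ne0\ \text{ for all }i\ne j. \tag{6.1}
$$

By Baire's theorem, (6.1) holds on a dense $G_\delta$ set of triples $(b,c_1,c_2)$.

**Corollary 6.4.** *Assume (6.1), and let $\alpha\ge0$ and $h>0$. Every sufficiently large network can be synchronized at rate $\alpha$ by sampled coupling with period $h$. If $d\ge2$, the same holds with continuous coupling.*

*Proof.* There are no fixed modes, and the poles of $G$ are the $p_j$, with distinct directions $[Ce_j]$. The spectrum is real, so every period is nonresonant and Corollary 6.2 applies. By Lemma 6.1(b), $G$ is generically injective. Weyl's law gives $|p_j|=O(j^{2/d})$, so Theorem 5.4 applies when $d\ge2$. ∎

### 6.3. A synchronization example

We add a reaction term and a second sensor to the heat equation of [26, Section 5.4]:

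$$
\partial_tx=\partial_\xi^2x+ax,\qquad \partial_\xi x(t,0)=0,\qquad \partial_\xi x(t,1)=u(t),\qquad y(t)=(x(t,0),x(t,1)). \tag{6.2}
$$

**Proposition 6.5.** *Let $a\ge4\pi^2$. No network of two or more copies of (6.2) synchronizes under continuous static coupling. For every period and every rate, every sufficiently large network can be synchronized in $H^1(0,1)$ by sampled coupling.*

*Proof. Continuous coupling.* Put $\zeta^2=\lambda-a$ and $D(\lambda)=\zeta\sinh\zeta$. The vector $\varepsilon$ of errors satisfies $\partial_\xi\varepsilon(t,1)=L_0\varepsilon(t,0)+L_1\varepsilon(t,1)$ for some $n\times n$ matrices $L_0,L_1$. The error system has a nonzero solution proportional to $e^{\lambda t}\cosh(\zeta\xi)$ whenever

$$
\chi(\lambda)=\det\big(D(\lambda)I-L_0-L_1\cosh\zeta\big)=0.
$$

The function $\chi$ is entire, nonconstant and of order at most $1/2$. If the network synchronizes, all its zeros $\lambda_k$ lie in $\mathbb C_{<0}$. Hadamard's factorization $\chi(\lambda)=\chi(0)\prod_k(1-\lambda/\lambda_k)$ then shows that $|\chi|$ is strictly increasing on $[0,\infty)$. However, the values $\zeta=0$ and $\zeta=2\pi i$ give $\chi(a)=\chi(a-4\pi^2)$, a contradiction.

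*Sampled coupling.* The eigenvalues are $p_j=a-j^2\pi^2$, with $e_0=1$ and $e_j=\sqrt2\cos(j\pi\xi)$ for $j\ge1$. Put $\lambda_j=e^{p_jh}$ and $\gamma_j=\int_0^he^{p_jt}dt$. The sequence $\gamma_j$ decreases, and $\gamma_j\sim(\pi j)^{-2}$.

The sampled input vector $\sum_j\gamma_je_j(1)e_j$ belongs to $H^1(0,1)$. On this space the output map is bounded and the transition operator is compact. The sampled system is therefore in setting (D). It has no fixed mode, and its transfer function is

$$
G_h(\lambda)=\sum_{k\ge0}\frac{R_k}{\lambda-\lambda_k},\qquad R_0=\gamma_0\binom11,\qquad R_k=2\gamma_k\binom{(-1)^k}{1}\quad(k\ge1).
$$

Fix $\tau>0$, and consider $j\lambda_jG_h(\lambda_j(1+\tau/j))$ as $j\to\infty$ through even integers. Since $\lambda_j/\lambda_{j-1}$ decays exponentially, the sum over $k<j$ tends to zero. The term $k=j$ tends to $\frac2{\pi^2\tau}(1,1)^T$. The sum over $k>j$ has the same limit as $j\sum_{k>j}R_k$, namely $\frac2{\pi^2}(0,1)^T$.

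As $j\lambda_j\to0$, the point $(1:1+\tau)$ is a limit direction for every $\tau>0$. Lemma 6.1(a) and Theorem 5.1 give synchronization at the sampling times. The modal expansion bounds the errors in $H^1$ between samples. ∎

**Remark 6.6.** The same obstruction shows that $d\ge2$ cannot be removed from Corollary 6.4, and hence that the divergence hypothesis cannot be removed from Theorem 5.4. Take $A=\partial_\xi^2+a$ with Neumann conditions and $a>0$, and take $b$ with all $\langle b,e_j\rangle\neq0$. Choose $0\le\mu_1<\mu_2<a$ outside the spectrum with $|D(\mu_2)|<|D(\mu_1)|$, which is possible because $D(a)=0$.

All Fourier coefficients of $f=(\mu_1-A)^{-1}(\mu_2-A)^{-1}b$ are nonzero. Baire's theorem therefore gives $c_1,c_2\perp f$ satisfying (6.1), and then $G(\mu_1)=G(\mu_2)$. For every $L$, the function $\chi=D^n\det(I-L(I_n\otimes G))$ is entire, nonconstant and of order at most $1/2$. By Lemma 3.1, its zeros are the eigenvalues of $A_L$. If they all lay in $\mathbb C_{<0}$, we would have $|\chi(\mu_2)|>|\chi(\mu_1)|>0$. This contradicts $|\chi(\mu_2)/\chi(\mu_1)|=|D(\mu_2)/D(\mu_1)|^n<1$.

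## 7. Conclusion

For discrete-time systems with a power-compact transition operator and two algebraically independent transfer function entries, fixed modes are the only obstruction to synchronizing a large network by static coupling. The same holds for the continuous-time systems of Theorem 5.4, which include the parabolic equations of Corollary 6.4 in dimension at least two. Three questions remain open: how large the network must be, how sparse its graph can be, and which one-dimensional parabolic equations can be synchronized without sampling.
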